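# A Direct Proof of the Approximate Value Equivalence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans with an imperfect model needs to know how much return the imperfections can cost. Grimm, Barreto and Singh [2022] bounded this cost for approximately value equivalent models, whose $k$-step Bellman updates are nearly correct on a chosen set of functions. Their proof passes through a chain of inclusions between model classes, each with its own supporting result. We replace the chain with one three-term identity. Taking norms in it gives a linear inequality for the model's evaluation error, and solving that inequality gives their theorem with the same constants. A separate example shows that the bound is attained for every order $k$.

## 1 Introduction

In model-based reinforcement learning, an agent chooses its policy by planning in a learned stand-in for the environment. The *value equivalence* (VE) principle judges such a model by the Bellman updates it produces [Grimm et al., 2020, 2021]. *Approximate value equivalence* (AVE) allows these updates to be wrong by up to $\epsilon$. The main theorem of Grimm et al. [2022] bounds the planning loss of an AVE model in terms of $\epsilon$ and of how well combinations of the chosen functions approximate the true value functions.

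The original proof moves the AVE constraints in stages. They pass from the chosen functions to their combinations, then to the true value functions, and finally from order $k$ to infinite order. The proof tracks a tolerance for each intermediate class.

Our argument needs none of these classes. We take a combination $u$ of the chosen functions and run $k$ steps of policy evaluation from $u$, once in the environment and once in the model. Each run approaches its own value function, and AVE says that the two runs end near each other. This forces the two value functions to be close.

Section 3 makes this precise, and Section 4 deduces the planning bound in one line. Our Theorems 1 and 2 are the theorems with the same numbers in Grimm et al. [2022], and we invoke no result from that paper. Section 5, which the proof does not need, shows that both are tight.

## 2 Background

The environment is a Markov decision process $\langle\mathcal S,\mathcal A,r,p,\gamma\rangle$, not necessarily finite [Puterman, 1994]. We take $0\le\gamma<1$, since the bound divides by $1-\gamma^k$. Let $\Pi_{\rm all}$ be the set of stationary, possibly stochastic, policies. A policy $\pi$ has value function $v_\pi$ and Bellman operator

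$$\mathcal T_\pi v=r_\pi+\gamma P_\pi v,$$

where $r_\pi$ is the expected reward and $P_\pi$ takes expectations over the next state. The Bellman equation is $\mathcal T_\pi v_\pi=v_\pi$. We write $v_*=\sup_\pi v_\pi$ and $\mathbb V_\Pi=\{v_\pi:\pi\in\Pi\}$. All norms are supremum norms, and $0\cdot\infty=0$.

A model $\tilde m=(\tilde r,\tilde p)$ has its own operators $\tilde{\mathcal T}_\pi$ and value functions $\tilde v_\pi$. We first take rewards to be bounded, so that value functions are bounded too. Remark 1 lifts this restriction.

For a collection of models $\mathcal M$, a set of policies $\Pi$, a nonempty set $\mathcal V$ of real functions on $\mathcal S$, an integer $k\ge1$ and $\epsilon\in[0,\infty]$, Grimm et al. [2022] define

$$
\begin{aligned}
\mathcal M^k(\Pi,\mathcal V;\epsilon)&=\{\tilde m\in\mathcal M:\|\tilde{\mathcal T}_\pi^kv-\mathcal T_\pi^kv\|\le\epsilon\ \text{ for all }\pi\in\Pi,\ v\in\mathcal V\},\\
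\mathcal M^\infty(\Pi;\epsilon)&=\{\tilde m\in\mathcal M:\|\tilde v_\pi-v_\pi\|\le\epsilon\ \text{ for all }\pi\in\Pi\}.
\end{aligned}
$$

Their bound involves the set of finite combinations

$$c\text{-vspan}(\mathcal V)=\Big\{\sum_i\alpha_iv_i:\ v_i\in\mathcal V,\ \sum_i\alpha_i=1,\ \sum_i|\alpha_i|\le c\Big\}$$

and the one-sided distance

$$\beta(\mathcal U\,\|\,\mathcal W)=\sup_{w\in\mathcal W}\inf_{u\in\mathcal U}\|u-w\|.$$

We write $\inf$ and $\sup$ in place of their $\min$ and $\max$, so that no extremum has to be attained.

Two standard facts follow from the formula $\mathcal T_\pi^kv=\mathcal T_\pi^k0+\gamma^kP_\pi^kv$, because the expectation $P_\pi^k$ is linear and does not increase the norm. Both hold for models as well.

**Property 1 (Affinity).** *If $\sum_i\alpha_i=1$, then $\mathcal T_\pi^k\big(\sum_i\alpha_iv_i\big)=\sum_i\alpha_i\mathcal T_\pi^kv_i$.*

**Property 2 (Contraction).** *For all $u$ and $w$, $\|\mathcal T_\pi^ku-\mathcal T_\pi^kw\|\le\gamma^k\|u-w\|$. In particular, $\|\mathcal T_\pi^ku-v_\pi\|\le\gamma^k\|u-v_\pi\|$.*

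## 3 Bounding the evaluation error

We first show that an AVE model evaluates every policy in $\Pi$ to within

$$\delta_\Pi\equiv\frac1{1-\gamma^k}\,\inf_{c\ge1}\Big(c\epsilon+2\gamma^k\beta\big(c\text{-vspan}(\mathcal V)\,\|\,\mathbb V_\Pi\big)\Big).$$

**Theorem 1.** *For all $\Pi$, $\mathcal V$, $k$ and $\epsilon$ as above,*

$$\mathcal M^k(\Pi,\mathcal V;\epsilon)\subseteq\mathcal M^\infty(\Pi;\delta_\Pi).$$

*Proof.* Take $\tilde m\in\mathcal M^k(\Pi,\mathcal V;\epsilon)$, $\pi\in\Pi$, $c\ge1$ and $u=\sum_i\alpha_iv_i\in c\text{-vspan}(\mathcal V)$. Put $\Delta=\|\tilde v_\pi-v_\pi\|$ and $b=\|u-v_\pi\|$, so that $\|u-\tilde v_\pi\|\le\Delta+b$. By affinity,

$$
\tilde v_\pi-v_\pi=
\underbrace{\big(\tilde v_\pi-\tilde{\mathcal T}_\pi^ku\big)}_{\text{norm}\ \le\ \gamma^k(\Delta+b)}
+\underbrace{\sum_i\alpha_i\big(\tilde{\mathcal T}_\pi^kv_i-\mathcal T_\pi^kv_i\big)}_{\text{norm}\ \le\ c\epsilon}
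+\underbrace{\big(\mathcal T_\pi^ku-v_\pi\big)}_{\text{norm}\ \le\ \gamma^kb}.
\tag{1}
$$

The outer estimates come from contraction and the middle one from the AVE constraints. Hence $\Delta\le\gamma^k\Delta+c\epsilon+2\gamma^kb$. Since $\Delta$ is finite,

$$\|\tilde v_\pi-v_\pi\|\le\frac{c\epsilon+2\gamma^k\|u-v_\pi\|}{1-\gamma^k}.\tag{2}$$

The infimum of $\|u-v_\pi\|$ over $u$ is at most $\beta(c\text{-vspan}(\mathcal V)\,\|\,\mathbb V_\Pi)$. Taking the infimum over $c$ finishes the proof. $\square$

Grimm et al. [2022] also express this as $\mathcal E_\epsilon(\Pi,\mathcal V,k\mid\Pi,\infty)\le\delta_\Pi$. Their *minimum tolerated error* $\mathcal E_\epsilon$ is by definition the least tolerance for which the inclusion holds, so that statement follows too.

**Remark 1 (Unbounded rewards).** Boundedness served only to make $\Delta$ finite. Suppose instead, as the original proof does, that values and updates are well defined and that $\tilde{\mathcal T}_\pi^nv_\pi\to\tilde v_\pi$. Pointwise convergence suffices. Let $d$ be the right side of Eq. 2, which we may assume finite. If $\|w-v_\pi\|\le d$, then Eq. 1 with $\tilde{\mathcal T}_\pi^kw$ in place of $\tilde v_\pi$ gives

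$$\|\tilde{\mathcal T}_\pi^kw-v_\pi\|\le\gamma^k(d+b)+c\epsilon+\gamma^kb=d.$$

So the iterates $\tilde{\mathcal T}_\pi^{nk}v_\pi$ stay within $d$ of $v_\pi$, as does their limit. This is Eq. 2 again.

## 4 Bounds on planning performance

Accurate evaluation of every policy leads to near-optimal planning by the usual comparison.

**Theorem 2.** *Let $\tilde\pi_*$ be any optimal policy of a model $\tilde m\in\mathcal M^k(\Pi_{\rm all},\mathcal V;\epsilon)$. Then*

$$\|v_*-v_{\tilde\pi_*}\|\le\frac2{1-\gamma^k}\,\inf_{c\ge1}\Big(c\epsilon+2\gamma^k\beta\big(c\text{-vspan}(\mathcal V)\,\|\,\mathbb V_{\Pi_{\rm all}}\big)\Big).$$

*Proof.* Write $\delta=\delta_{\Pi_{\rm all}}$. For every policy $\pi$, Theorem 1 and the optimality of $\tilde\pi_*$ in the model give, at every state,

$$v_\pi\le\tilde v_\pi+\delta\le\tilde v_{\tilde\pi_*}+\delta\le v_{\tilde\pi_*}+2\delta.$$

Taking the supremum over $\pi$ yields $0\le v_*-v_{\tilde\pi_*}\le2\delta$. $\square$

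This completes the proof of the main theorem.

## 5 Tightness of the bounds

Grimm et al. [2022] suggest that handling the constraints jointly might produce a tighter bound. Eq. 1 handles the order and the function set together, yet it arrives at the same constants. The following result, proved in Appendix A.1, explains why.

**Proposition 1.** *Let $0<\gamma<1$, $k\ge1$, $c\ge1$ and $\epsilon,b\in[0,\infty)$, and put $d=(c\epsilon+2\gamma^kb)/(1-\gamma^k)$. There are a finite environment, a set $\mathcal V$ of at most four functions and a model $\tilde m$ such that:*

1. *$\|\tilde{\mathcal T}_\pi^kv-\mathcal T_\pi^kv\|\le\epsilon$ for all $\pi\in\Pi_{\rm all}$ and $v\in\mathcal V$;*
2. *$\beta(c\text{-vspan}(\mathcal V)\,\|\,\mathbb V_{\Pi_{\rm all}})\le b$;*
3. *$\|\tilde v_\pi-v_\pi\|=d$ for every $\pi$, and $\|v_*-v_{\tilde\pi_*}\|=2d$ for some optimal policy $\tilde\pi_*$ of $\tilde m$.*

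Item 2 gives $\delta_{\Pi_{\rm all}}\le d$, so by items 1 and 3 the bounds of both theorems are attained. A smaller guarantee must therefore use more information than $\gamma$, $k$, $\epsilon$, $c$ and $b$.

## 6 Related work

Theorems 1 and 2 are due to Grimm et al. [2022], and theirs is the only earlier proof we know. It extends the constraints to $c\text{-vspan}(\mathcal V)$ by affinity (their Proposition 4). It then transfers them to $\mathbb V_\Pi$ with two contraction estimates (their Proposition 6) and splits the resulting class into single-policy classes. It reaches infinite order through a third contraction estimate, a recursion, a geometric series and a limit (their Corollary 1). We keep their use of affinity, which goes back to Grimm et al. [2020]. We also keep the standard policy comparison found in their Proposition 2.

The closest other result is Proposition 6 of Grimm et al. [2021], which bounds the residual $\|\tilde{\mathcal T}_\pi^kv_\pi-v_\pi\|$ using an approximation to $v_\pi$. It can be combined with affinity and the classical residual bound for contractions [Denardo, 1967] to obtain Theorem 1. That route still estimates the residual and then converts it into an evaluation error by a second argument. Eq. 1 compares the two fixed points directly. It never forms the residual, and it uses each operator's contraction once.

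Bounding a distance by a fraction of itself and solving is not a new device. Palais [2007] uses it to remove the geometric series from the proof of Banach's fixed point theorem, and Eq. 1 adapts that idea to two contractions that nearly agree at one point. The device also appears in the usual proof of the simulation lemma of Kearns and Singh [2002], as presented by Lobel and Parr [2024].

Contraction bounds for approximate models date back at least to Whitt [1978]. Tightness results are known for factored linear models [Ávila Pires and Szepesvári, 2016] and for bounded reward and transition errors [Lobel and Parr, 2024]. Proposition 1 is a result of this kind for order-$k$ AVE constraints.

## 7 Conclusion and future work

The AVE performance bound follows from one identity and one comparison of policies. The facts about Bellman operators are the same ones the original proof uses. The saving comes from applying them at a common starting function, which removes the intermediate model classes and the results connecting them. The bound is attained, but our example lets the scale of the rewards depend on $\epsilon$ and $b$. We have not determined the best bound when rewards are confined to a prescribed interval.

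## A Appendix

### A.1 Proofs

Only the tightness result remains to be proved.

**Proposition 1.** *Let $0<\gamma<1$, $k\ge1$, $c\ge1$ and $\epsilon,b\in[0,\infty)$, and put $d=(c\epsilon+2\gamma^kb)/(1-\gamma^k)$. There are a finite environment, a set $\mathcal V$ of at most four functions and a model $\tilde m$ such that:*

1. *$\|\tilde{\mathcal T}_\pi^kv-\mathcal T_\pi^kv\|\le\epsilon$ for all $\pi\in\Pi_{\rm all}$ and $v\in\mathcal V$;*
2. *$\beta(c\text{-vspan}(\mathcal V)\,\|\,\mathbb V_{\Pi_{\rm all}})\le b$;*
3. *$\|\tilde v_\pi-v_\pi\|=d$ for every $\pi$, and $\|v_*-v_{\tilde\pi_*}\|=2d$ for some optimal policy $\tilde\pi_*$ of $\tilde m$.*

*Proof.* We use a queue of $k$ bits, so that the model's transition errors take $k$ steps to affect the reward.

*Construction.* The states are a start state $s_0$ and the pairs $(\sigma,x)$ with $\sigma\in\{-1,+1\}$ and $x=(x_0,\dots,x_{k-1})\in\{0,1\}^k$. The actions are $-1$ and $+1$, and they matter only at $s_0$.

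From $(\sigma,x)$, the sign $\sigma$ is kept, the bit $x_0$ is dropped and a new bit is appended. The environment appends $0$ and the model appends $1$. With $H=\sum_{j<k}\gamma^j$, the rewards are

$$r(\sigma,x)=\sigma\Big(\frac{2b}{H}x_0-(1-\gamma)d\Big),\qquad \tilde r(\sigma,x)=r(\sigma,x)+\frac{\sigma c\epsilon}{H}.$$

In both the environment and the model, action $a$ at $s_0$ has the same reward and successor as the state $(a,\mathbf 0)$. No transition enters $s_0$. Values and $k$-step updates at $s_0$ are therefore the $\pi(\cdot|s_0)$-averages of those at $(\pm1,\mathbf 0)$.

*Item 3.* Let $g(x)=\frac{2b}{H}\sum_{j<k}\gamma^jx_j$, which lies in $[0,2b]$. Summing discounted rewards and using $(1-\gamma)H=1-\gamma^k$, we find for every $\pi$ that

$$v_\pi(\sigma,x)=\sigma\big(g(x)-d\big),\qquad
\tilde v_\pi(\sigma,x)=v_\pi(\sigma,x)+\sigma\,\frac{c\epsilon+2\gamma^kb}{1-\gamma^k}=\sigma g(x).$$

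It follows that $v_\pi(s_0)=-d\sum_a a\,\pi(a|s_0)\in[-d,d]$ and $\tilde v_\pi(s_0)=0$. Thus $\|\tilde v_\pi-v_\pi\|=d$, and every policy is optimal in the model. A policy choosing $+1$ at $s_0$ has true value $-d$ there, whereas $v_*(s_0)=d$. It loses nothing at other states, so its loss is $2d$.

*Item 1.* For real $t$ and $z$, define

$$f_{t,z}(\sigma,x)=\sigma(b-d+tx_0),\qquad f_{t,z}(s_0)=z.$$

Put $t_\pm=(\pm1-c)\epsilon/\gamma^k$ and $\mathcal V=\{f_{t,z}:t\in\{t_+,t_-\},\ z\in\{-d,d\}\}$.

Starting from $(\sigma,x)$, the environment and the model read the same bits $x_0,\dots,x_{k-1}$ during the first $k$ steps. Their discounted rewards over these steps therefore differ by $\sigma c\epsilon$. Afterwards the queue is all zeros in the environment and all ones in the model. Hence

$$\big(\tilde{\mathcal T}_\pi^kf_{t,z}-\mathcal T_\pi^kf_{t,z}\big)(\sigma,x)=\sigma(c\epsilon+\gamma^kt),$$

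which equals $\pm\sigma\epsilon$ when $t=t_\pm$. The difference at $s_0$ is an average of such numbers, so its magnitude is also at most $\epsilon$.

*Item 2.* The weights $\alpha_\pm=(1\pm c)/2$ satisfy

$$\alpha_++\alpha_-=1,\qquad|\alpha_+|+|\alpha_-|=c,\qquad\alpha_+t_++\alpha_-t_-=0.$$

Since $f_{t,z}$ is affine in $(t,z)$, we have $f_{0,z}=\alpha_+f_{t_+,z}+\alpha_-f_{t_-,z}$. For $z\in[-d,d]$, each $f_{t_\pm,z}$ is a convex combination of two members of $\mathcal V$, so $f_{0,z}\in c\text{-vspan}(\mathcal V)$.

Given $\pi$, choose $z=v_\pi(s_0)$. Then $v_\pi-f_{0,z}$ vanishes at $s_0$ and equals $\sigma(g(x)-b)$ at $(\sigma,x)$. Its norm is at most $b$. $\square$
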